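# SETH-Tight Exponents for Completing Matrices into Low-Rank Subspaces over Prime Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Kanj, Ordyniak, and Szeider (2020) studied the problem of completing a matrix over a fixed prime field GF($p$), subject to linear constraints, so that its rows lie in $t$ subspaces of rank at most $d$. They proved it fixed-parameter tractable in $\kappa=k+t+d$, where $k$ is the number of rows and columns needed to cover the missing entries, and in $k$ alone when $t=1$. We determine how far both results can be improved, including the leading constant in the exponent, assuming the Strong Exponential Time Hypothesis (SETH).

For $t=1$, which is low-rank matrix completion, we give a deterministic algorithm with running time $O^*(p^{k^2/4})$. The earlier algorithm was randomized and had an exponent of order $k^4$. For the general problem we replace a doubly exponential bound by $O^*(p^{(1/27+o(1))\kappa^3})$. Our main results show that, under SETH, neither $1/4$ nor $1/27$ can be lowered, even without constraints. Both lower bounds rest on a way of packing a sparse formula into an array so that almost every cell holds data, while each clause can still be tested by one incomplete vector.

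## Introduction

**Problem Definition and Motivation** Fix a prime $p$. Ganian et al. (2020) introduced COMPLETION TO SUBSPACE CLUSTERING (CSC), which can be stated as follows:

> The input is a matrix over GF($p$) with missing entries, a set of constraints, and integers $t,d\ge1$. Can the entries be filled in so that every row satisfies the constraints and the rows lie in the union of $t$ subspaces of dimension at most $d$?

The case $t=1$ is LOW-RANK MATRIX COMPLETION, which is **NP**-hard already for $d=3$ (Peeters 1996). Tractability can be recovered by bounding the *covering number* $k$, the least number of rows and columns that together contain all missing entries.

For $t=1$ and no constraints, Ganian et al. (2018) obtained time $O^*(2^kp^{k^2})$ when the cover consists of rows. For general covers they obtained randomized time $O^*(3^{k^2}p^{k^4})$. Here $O^*$ hides factors polynomial in the input size. Ganian et al. (2020) extended the tractability result to linear constraints. They also gave an algorithm for general $t$ with linear constraints. It enumerates the partitions of a set of up to $tp^d(p+1)^k+k$ rows, so its time bound is doubly exponential.

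These results leave the true dependence on the parameters open, and we know of no earlier lower bound that excludes time $O^*(2^{O(k+t+d)})$. Hardness at a fixed rank cannot do so, because low-rank completion is solvable in time $O^*(p^{kd})$ (see Theorem 2). Later hardness results concern approximate completion over the reals (Hardt et al. 2014; Chawin and Haviv 2025). Work on covering points by flats (Langerman and Morin 2005; Afshani et al. 2016) assumes complete data.

SETH is known to determine the base of the exponential for many treewidth parameterizations (Lokshtanov, Marx, and Saurabh 2018). Lower bounds with quadratic exponents are known for other problems, typically with an unspecified constant (*e.g.*, Agrawal et al. 2017). Our bounds have quadratic and cubic exponents with exact leading constants.

**Contribution** We first solve CSC with linear constraints in time $O^*((tp^k)^{td})$. We then show that SETH excludes time $O^*(p^{(1-\varepsilon)ktd})$, provided that $k$, $t$, and $d/\log t$ exceed a constant depending on $\varepsilon$ and $p$. In terms of $\kappa=k+t+d$, the optimal exponent is therefore $(1/27+o(1))\kappa^3$.

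For $t=1$ we give a deterministic $O^*(p^{k^2/4})$ algorithm. Under SETH the constant $1/4$ is optimal even for matrices that have only $k$ rows in total. For such matrices, trying every candidate column space is thus essentially the best possible method. The same follows for the problem of finding a subspace of dimension $m/2$ inside an explicitly given subset of $\mathrm{GF}(p)^m$. Table 1 summarizes the bounds.

| case | measured in | earlier bound | upper bound | excluded under SETH | results |
|---|---|---|---|---|---|
| general | $k,t,d$ | doubly exponential | $(tp^k)^{td}$ | $p^{(1-\varepsilon)ktd}$ (†) | Theorems 2, 3 |
| general | $\kappa$ | doubly exponential | $p^{\kappa^3/27+O(\kappa^2\log\kappa)}$ | $p^{(1/27-\varepsilon)\kappa^3}$ | Corollary 7 |
| $t=1$ | $k$ | $3^{k^2}p^{k^4}$, randomized, no constraints | $p^{k^2/4}$ | $p^{(1/4-\varepsilon)k^2}$ | Theorem 8, Corollary 13 |
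| $t=1$ | $m$ rows, $d$ | enumeration | $p^{d(m-d)}$ | $p^{(1-\varepsilon)d(m-d)}$ (‡) | Theorem 11 |

Table 1: Running times, without polynomial factors. The upper bounds in the fourth column are deterministic and allow linear constraints. The lower bounds use no constraints. For a constant $\theta=\theta(\varepsilon,p)$, (†) requires $k,t\ge\theta$ and $d\ge\theta\log t$, and (‡) requires $d,m-d\ge\theta$.

The difficulty in the lower bounds is that there is no room for the usual gadgets. A subspace of dimension $d$ in $\mathrm{GF}(p)^m$ is described by about $d(m-d)$ field elements. To obtain the exact constant, almost all of them must encode different variables of the input formula. We therefore cannot afford a copy of each variable, or an auxiliary variable for each clause. Lemma 4 avoids both. It sets a small fraction of the elements to zero, in a pattern that isolates the variables of each clause from one another.

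## Preliminaries

**Matrices** We write $\mathbb F=\mathrm{GF}(p)$ and $[n]=\{1,\dots,n\}$. Logarithms are binary, $e_j$ denotes a unit vector, and all constants may depend on $p$. An *incomplete* matrix or vector has entries in $\mathbb F\cup\{\bullet\}$. A *completion* replaces each $\bullet$ by an element of $\mathbb F$. A subspace *captures* an incomplete vector if it contains a completion of it.

The space $\mathbb F^m$ has fewer than $4p^{d(m-d)}$ subspaces of dimension $d$. They can be listed efficiently by their reduced echelon forms.

**Satisfiability** SETH asserts that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $n$ variables has no $O^*(2^{(1-\varepsilon)n})$ algorithm (Impagliazzo and Paturi 2001). Our reductions are deterministic, so the randomized version of SETH gives the same lower bounds against randomized algorithms.

The *primal graph* of a CNF formula joins two variables if they share a clause. The formula is *$\Delta$-sparse* if this graph has maximum degree at most $\Delta$. We assume that no clause is repeated or contains a variable twice. A $\Delta$-sparse formula then has $O(n)$ clauses, each with at most $\Delta+1$ literals.

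The Sparsification Lemma (Impagliazzo, Paturi, and Zane 2001) states that for all $q$ and $\delta>0$ there is a $C$ with the following property. In time $O^*(2^{\delta n})$, any $q$-CNF formula can be written as a disjunction of at most $2^{\delta n}$ $q$-CNF formulas on the same variables, each with at most $Cn$ clauses. Branching on the at most $\delta n$ variables that occur in more than $qC/\delta$ clauses gives a standard consequence.

**Fact 1.** *Assume SETH. For every $\varepsilon>0$ there is a $\Delta\ge1$ such that satisfiability of $\Delta$-sparse formulas with $n$ variables cannot be decided in time $O^*(2^{(1-\varepsilon)n})$.*

## Problem Formulation and Parameters

We use the problem names of Ganian et al. (2020).

> **CSC[LinEq]**
>
> *Input:* An incomplete matrix $\mathbf M$ over $\mathbb F$, a system of linear equations with one variable per column, and integers $t,d\ge1$.
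>
> *Question:* Are there subspaces $U_1,\dots,U_t$ of dimension at most $d$ such that every row has a completion that satisfies the equations and lies in some $U_i$?

A completion of a row is *admissible* if it satisfies the equations. CSC[$\emptyset$] is the case without equations, and $\mathrm{CSC_R}$ denotes the restriction to $t=1$. Our decision algorithms also find completions, by fixing the missing entries one at a time.

**Problem Parameterizations** A minimum cover of the missing entries by rows and columns can be found in polynomial time (Ganian et al. 2018). All our time bounds increase with $k$, so we may regard $k$ as an upper bound on the covering number that is supplied with the input.

Our lower bounds hold for many relative sizes of the parameters. A *regime* for a tuple of parameters expresses each of them as a nonzero polynomial, with non-negative integer coefficients, in a common integer $z\ge1$. At least one of the polynomials must be non-constant. Examples are $k=t=d=z$, and $d=z$ with $k$ and $t$ fixed.

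An inequality *holds in a regime* if it holds for all large $z$. An algorithm for a regime only has to handle parameter values that arise from some $z$. In every regime, the product $W(z)$ of the parameters satisfies $W(z)\to\infty$ and $W(z+1)/W(z)\to1$.

## The Exact Exponent of Subspace Partitioning

We begin with the upper bound. Its first phase adapts the branching of Langerman and Morin (2005) to incomplete rows.

**Theorem 2.** CSC[LinEq] *can be solved deterministically in time $O^*((tp^k)^{td})$.*

*Proof.* Take a cover consisting of a set $R$ of $r$ rows and a set of $c$ columns, with $r+c\le k$. Every row outside $R$ has at most $p^c$ completions.

We maintain subspaces $V_1,\dots,V_t$, initially zero. Suppose that some row outside $R$ has no admissible completion in $\bigcup_iV_i$. We branch over its admissible completions $v$ and the indices $i$ with $\dim V_i<d$, and replace $V_i$ by $V_i+\langle v\rangle$. Each step increases $\sum_i\dim V_i$, so the search tree has depth at most $td$ and at most $(tp^c)^{td}$ leaves. If $U_1,\dots,U_t$ is a solution, then some branch maintains $V_i\subseteq U_i$ for all $i$ until every row outside $R$ has an admissible completion in $\bigcup_iV_i$.

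At each leaf where all rows outside $R$ have such completions, introduce unknown vectors $w_{i,j}$ for $i\in[t]$ and $j\in[d-\dim V_i]$. They are meant to extend $V_i$ to $U_i$. For each row $v$ in $R$, guess an index $i$ and coefficients $\mu_j\in\mathbb F$, and require that $v$ be admissible and that
$$v-\sum_j\mu_jw_{i,j}\in V_i .$$
These conditions are linear in the missing entries and the vectors $w_{i,j}$. They are solvable for some guess exactly when the $V_i$ extend to a solution.

There are at most $(tp^d)^r\le p^{tdr}$ guesses per leaf. In total we solve at most $(tp^c)^{td}p^{tdr}\le(tp^k)^{td}$ linear systems. □

The main result of this section is that the factor $p^{ktd}$ is necessary.

**Theorem 3.** *Assume SETH. For every $\varepsilon>0$ there is a $\theta$ such that, in every regime for $(k,t,d)$ with $k,t\ge\theta$ and $d\ge\theta\log t$,* CSC[$\emptyset$] *cannot be solved in time $O^*(p^{(1-\varepsilon)ktd})$. This holds even if all missing entries lie in $k$ columns.*

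The proof needs two lemmas. The first places almost all vertices of a bounded-degree graph in a two- or three-dimensional array, which need not have more cells than the graph has vertices. In two dimensions, every clique becomes an induced matching in the bipartite graph of occupied cells. This is similar in spirit to the dense Ruzsa–Szemerédi graphs of Alon, Moitra, and Sudakov (2012), except that our matchings are small and are prescribed by the input.

Given an integer $L$, the *color* $\lambda(j)\in[L]$ of an integer $j$ is its residue modulo $L$.

**Lemma 4.** *For all $\Delta\ge1$ and $\delta\in(0,1)$ there are integers $L$ and $\theta_0$ with the following property. Let $h\in\{1,2\}$, let $m_0,\dots,m_h\ge\theta_0$, and put $N=m_0\cdots m_h$. Let $G=(V,E)$ have at most $N$ vertices and maximum degree at most $\Delta$. In time polynomial in $N$ one can compute*

- *a set $X\subseteq V$ with $|X|\le\delta N$,*
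- *a set $Z(i)\subseteq[L]$ for each $i\in[m_0]$, and*
- *an injection $v\mapsto(v_0,\dots,v_h)$ from $V\setminus X$ to $[m_0]\times\dots\times[m_h]$,*

*such that for every $v\in V\setminus X$ and $j\in[h]$:*

1. *$\lambda(v_j)\notin Z(v_0)$, and*
2. *$\lambda(u_j)\in Z(v_0)$ for every neighbor $u\in V\setminus X$ of $v$.*

*In particular, adjacent $u,v\in V\setminus X$ satisfy $Z(u_0)\ne Z(v_0)$ and $\lambda(u_j)\ne\lambda(v_j)$ for all $j\in[h]$.*

*Proof.* Put $L=\lceil12\Delta/\delta\rceil$. By adding isolated vertices, assume that $|V|=N$. For each $v\in V$, list its neighbors and pad the list to length $\Delta$ with distinct dummy vertices private to $v$. The *closed list* of $v$ also includes $v$.

We will give every vertex $v$, including the dummies, a label $\ell(v)\in[L]^h$. For $v\in V$, let $\rho(v)\in[L]^{h\Delta}$ be the concatenation of the labels on its list. The *type* of $v$ is $(\rho(v),\ell(v))$. There are $T=L^{h(\Delta+1)}$ types. Let $n_\tau$ be the number of vertices in $V$ of type $\tau$.

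Choose the labels independently and uniformly. Then each vertex has a uniformly distributed type, and two vertices with disjoint closed lists have independent types. Each closed list meets at most $(\Delta+1)^2$ closed lists. Since $\sum_\tau n_\tau^2$ counts the ordered pairs of vertices of equal type,
$$\mathbb E\Big[\sum_\tau n_\tau^2\Big]\le N^2/T+(\Delta+1)^2N .$$
This count is a sum of $N^2$ indicators, each depending on a bounded number of labels. The method of conditional expectations therefore finds a labeling that meets the bound in polynomial time. For this labeling, $\sum_\tau(n_\tau-N/T)^2\le(\Delta+1)^2N$. By the Cauchy–Schwarz inequality,
$$\sum_\tau|n_\tau-N/T|\le(\Delta+1)\sqrt{TN}\le\delta N/3, \tag{1}$$
where the last step holds if $\theta_0$ is large enough.

Next we assign types to the cells. Distribute the patterns in $[L]^{h\Delta}$ cyclically over the indices $i\in[m_0]$. Let $\rho_i$ be the pattern of $i$, and let $Z(i)$ be the set of its entries. The cell $(i_0,\dots,i_h)$ gets the type $(\rho_{i_0},(\lambda(i_1),\dots,\lambda(i_h)))$. If $\theta_0$ is large enough, the number of cells of each type is at least
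$$\lfloor m_0/L^{h\Delta}\rfloor\prod_{j=1}^h\lfloor m_j/L\rfloor\ge(1-\delta/3)N/T .$$

Call a type $(\rho,\ell)$ *bad* if some entry of $\ell$ occurs in $\rho$. The fraction of bad types is at most $h^2\Delta/L\le\delta/3$. For each type that is not bad, place as many of its vertices as possible in distinct cells of that type. Let $X$ be the set of unplaced vertices.

A bad type contributes at most $|n_\tau-N/T|+N/T$ vertices to $X$. Any other type contributes at most $|n_\tau-N/T|+\delta N/(3T)$. Together with (1), this gives $|X|\le\delta N$.

For a placed vertex $v$, the set $Z(v_0)$ consists of the entries of $\rho(v)$, and $\lambda(v_j)$ is the $j$-th entry of $\ell(v)$. Property 1 holds because the type of $v$ is not bad. Property 2 holds because $\ell(u)$ is part of $\rho(v)$. □

The subspaces in a CSC solution are unlabeled and arbitrary. The second lemma lets us prescribe their projections onto the complete columns, using polynomially many rows. It uses the powering construction of small-bias sets by Alon et al. (1992).

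**Lemma 5.** *Let $t\ge2$ and $g=\lceil\log(6t)\rceil$. Let $A_1,\dots,A_t$ be $d$-dimensional subspaces of a vector space over $\mathbb F$, given by bases, with $\dim(A_i+A_j)\ge d+2g$ for $i\ne j$. In polynomial time one can compute a set $Q\subseteq\bigcup_iA_i$ such that any $t$ subspaces of dimension at most $d$ whose union contains $Q$ are $A_1,\dots,A_t$ in some order.*

*Proof.* Let $\mathbb L$ be the smallest extension field of $\mathbb F$ with at least $2dp^{2g}$ elements. Its size is polynomial in $d$ and $t$. Consider the multiset of vectors
$$\big(y(1),y(x),\dots,y(x^{d-1})\big)\in\mathbb F^d,$$
where $x$ ranges over $\mathbb L$ and $y$ over the $\mathbb F$-linear maps $\mathbb L\to\mathbb F$.

Let $U\subseteq\mathbb F^d$ have codimension $j\le g$, and view the elements of $U^\perp$ as polynomials of degree less than $d$. The displayed vector lies in $U$ exactly when $y(\varphi(x))=0$ for all $\varphi\in U^\perp$. At most $p^jd$ elements $x$ are roots of a nonzero member of $U^\perp$. For any other $x$, the values $\varphi(x)$ form a $j$-dimensional space, on which a fraction $p^{-j}$ of the maps $y$ vanish. Hence the fraction of the multiset in $U$ is at most
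$$p^{-j}+p^jd/|\mathbb L|\le\tfrac32p^{-j}.$$
So a proper subspace contains at most $3/4$ of the multiset, and a subspace of codimension at least $g$ contains at most $1/(4t)$ of it.

Identify each $A_i$ with $\mathbb F^d$ to obtain a copy $Q_i$ of the multiset in $A_i$. Let $Q$ be the set of vectors that occur in these copies.

Suppose that $U_1,\dots,U_t$ have dimension at most $d$ and that their union contains $Q$. Say that $U_l$ is *near* $A_i$ if $U_l\cap A_i$ has codimension less than $g$ in $A_i$. If $U_l$ were near both $A_i$ and $A_j$ with $i\neq j$, then
$$\dim U_l\ge\dim(A_i+A_j)-2(g-1)>d,$$
which is impossible. On the other hand, some $U_l$ is near each $A_i$, since otherwise at most a quarter of $Q_i$ would lie in the union. Nearness is therefore a bijection.

The $t-1$ subspaces that are not near $A_i$ together contain less than a quarter of $Q_i$. The remaining one contains more than $3/4$ of $Q_i$, so it contains $A_i$. By its dimension, it equals $A_i$. □

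*Proof of Theorem 3.* Let $\varepsilon\in(0,1)$. Take $\Delta$ from Fact 1 for $\varepsilon/2$, and choose $\delta\in(0,1)$ with
$$(1-\varepsilon+2\delta)(1+\delta)^3\le1-\varepsilon/2. \tag{2}$$
Choose an integer $a$ such that $\beta=\lfloor a\log p\rfloor\ge2/\delta$, and put $s=p^a$. Then $2^\beta\le s$ and $a\log p\le(1+\delta)\beta$. Let $L$ and $\theta_0$ be given by Lemma 4 for the degree bound $s\beta\Delta$ and for $\delta$. Put $D=s(\Delta+1)$.

Given $k,t,d$, let $W=ktd$ and $g=\lceil\log(6t)\rceil$, and define
$$m_0=\lfloor t/s\rfloor,\qquad m_1=d-aL-2gD,\qquad m_2=\lfloor k/a\rfloor,\qquad N=m_0m_1m_2 .$$
Choose $\theta\ge2$ so large that $k,t\ge\theta$ and $d\ge\theta\log t$ imply $m_0,m_1,m_2\ge\theta_0$ and
$$W/(1+\delta)\le saN\le W. \tag{3}$$

Fix a regime as in the theorem, and let $\Phi$ be a $\Delta$-sparse formula with $n$ variables, where $n$ is large. We reduce $\Phi$ to a family of CSC[$\emptyset$] instances in this regime.

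*Blocks and profiles.* Properly color the primal graph with $\Delta+1$ colors. Cut each color class into *blocks* of $s\beta$ variables, padding its last block with new variables. There are $N_0\le n/(s\beta)+\Delta+1$ blocks, and a clause has at most one variable in each block. Join two blocks if some clause meets both. The resulting graph $G$ has maximum degree at most $s\beta\Delta$.

Name the variables of a block $B$ as $x_{B,w,b}$, with $w\in\mathbb F^a$ and $b\in[\beta]$. An assignment to $B$ gives each $w$ a word in $\{0,1\}^\beta$. Its *profile* is the sorted list $\psi:[s]\to\{0,1\}^\beta$ of these $s$ words. There are at most $\binom{s+2^\beta-1}{s}\le4^s$ profiles. The assignments with profile $\psi$ are exactly the maps $w\mapsto\psi(\pi(w))$, where $\pi:\mathbb F^a\to[s]$ is a bijection.

*Branching.* Take the least $z$ with $W(z)\ge(1+\delta)saN_0$. Then $N\ge N_0$ by (3). Since $W(z)/W(z-1)\to1$, for large $n$ we have $W\le(1+\delta)^2an/\beta$, and hence
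$$W\log p\le(1+\delta)^3n. \tag{4}$$

Apply Lemma 4 to $G$ with $h=2$. Branch over the assignments to the blocks in $X$, and over a profile $\psi_B$ for every other block $B$. The number of branches is at most
$$2^{\delta s\beta N}4^{sN}\le2^{2\delta s\beta N}\le p^{2\delta W}. \tag{5}$$
In each branch, delete the satisfied clauses and the false literals, and discard the branch if a clause becomes empty. We now build an instance that tests whether the remaining formula has a satisfying assignment with the chosen profiles.

*The columns.* Let $\mathbb K$ be the extension of $\mathbb F$ of degree $2g$, and choose distinct $\alpha_1,\dots,\alpha_t\in\mathbb K$. Let $\mathcal P$ be the space of polynomials in $\mathbb K[\zeta]$ of degree at most $D$. The complete columns are the coordinates of the $\mathbb F$-space
$$E=\mathbb F^{m_1}\oplus(\mathbb F^a)^L\oplus\mathcal P .$$
We write its elements as $u=(\xi,\sigma,P)$, where $\sigma=(\sigma_1,\dots,\sigma_L)$. There are $am_2\le k$ further columns, divided into $m_2$ *bands* of $a$ columns each. All missing entries will lie in the bands.

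Put $A_i=\{(\xi,\sigma,P)\in E:P(\alpha_i)=0\}$. Then $\dim A_i=d$, and for $i\ne j$ the sum $A_i+A_j=E$ has dimension $d+2g$. For $T\subseteq[t]$ with $|T|\le D$, let $P_T=\prod_{i\in T}(\zeta-\alpha_i)$, with $P_\emptyset=1$. Then
$$(\xi,\sigma,P_T)\in A_i\iff i\in T. \tag{6}$$
We identify the first $m_0s$ indices in $[t]$ with the pairs $(\gamma,\iota)\in[m_0]\times[s]$. The matrix has four kinds of rows.

*Anchor rows.* Let $Q$ be given by Lemma 5 for $A_1,\dots,A_t$. For each $u\in Q$, add a row with complete part $u$ and all bands missing.

Suppose that $t$ subspaces of dimension at most $d$ capture these rows. By Lemma 5, their projections to $E$ are $A_1,\dots,A_t$ after renumbering. As $\dim A_i=d$, the $i$-th subspace is the graph of a linear map
$$\Lambda_i:A_i\to(\mathbb F^a)^{m_2}.$$
Conversely, any such graphs capture all anchor rows. From now on we consider only subspaces of this form. The $i$-th one captures a row with complete part $u$ exactly when $u\in A_i$ and $\Lambda_i(u)$ agrees with the known bands of the row.

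*Format rows.* Let $i=(\gamma,\iota)$. Call $\Lambda_i$ *regular* if there are vectors $y(i,j,c)\in\mathbb F^a$ such that, for every band $c$,
$$
\Lambda_i(\xi,\sigma,P)_c=
\begin{cases}
\sigma_{\lambda(c)}&\text{if }\lambda(c)\in Z(\gamma),\\[4pt]
\displaystyle\sum_{j:\ \lambda(j)\notin Z(\gamma)}\xi_j\,y(i,j,c)&\text{otherwise.}
\end{cases}\tag{7}
$$
Here $y(i,j,c)$ is defined for $j\in[m_1]$ and $c\in[m_2]$ with $\lambda(j),\lambda(c)\notin Z(\gamma)$.

The following vectors form a basis of $A_i$, and none of them lies in any other $A_{i'}$:

- $(0,0,\eta(\zeta-\alpha_i)^r)$, where $r\in[D]$ and $\eta$ ranges over an $\mathbb F$-basis of $\mathbb K$;
- $(\xi,\sigma,\zeta-\alpha_i)$, where $(\xi,\sigma)$ ranges over the unit vectors of $\mathbb F^{m_1+aL}$.

For each such vector $(\xi,\sigma,P)$, add a row with this complete part. Its band $c$ is $\sigma_{\lambda(c)}$ if $\lambda(c)\in Z(\gamma)$. It is missing if $\lambda(c)\notin Z(\gamma)$ and $\xi=e_j$ with $\lambda(j)\notin Z(\gamma)$. In all other cases it is zero.

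Only the $i$-th subspace can capture these rows. Since a linear map is determined by its values on a basis, it captures all of them exactly when $\Lambda_i$ is regular. From now on, all maps $\Lambda_{(\gamma,\iota)}$ are regular.

*Block rows.* Let the block $B$ occupy the cell $(\gamma,j,c)$, and let $T=\{\gamma\}\times[s]$. For each $w\in\mathbb F^a$, add a row with complete part $(e_j,0,P_T)$, with $w$ in band $c$, and with all other bands missing.

By (6), (7), and Property 1, this row is captured exactly when $y((\gamma,\iota),j,c)=w$ for some $\iota$. Thus all $s$ rows of $B$ are captured exactly when
$$\iota\mapsto y((\gamma,\iota),j,c)$$
is a bijection $[s]\to\mathbb F^a$. In that case let $\pi_B$ be its inverse. We say that the subspaces *encode* the assignment $w\mapsto\psi_B(\pi_B(w))$ to $B$.

*Clause rows.* Consider a clause with $q$ literals, the $\ell$-th of which is on the variable $x_{B_\ell,w_\ell,b_\ell}$. Let $B_\ell$ occupy the cell $(\gamma_\ell,j_\ell,c_\ell)$. The blocks $B_\ell$ are distinct and pairwise adjacent. By Lemma 4, the indices $\gamma_\ell$ are distinct, as are the colors $\lambda(j_\ell)$ and the colors $\lambda(c_\ell)$.

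Let $T$ consist of the pairs $(\gamma_\ell,\iota)$ such that bit $b_\ell$ of $\psi_{B_\ell}(\iota)$ is the value that makes the $\ell$-th literal true. Then $|T|\le qs\le D$. Set $\sigma_{\lambda(c_\ell)}=w_\ell$ for $\ell\in[q]$, and set the other components of $\sigma$ to zero. Add a row with complete part
$$u=(e_{j_1}+\dots+e_{j_q},\ \sigma,\ P_T),$$
with $w_\ell$ in band $c_\ell$ for each $\ell$, and with all other bands missing.

**Claim 6.** *Suppose that all anchor, format, and block rows are captured. Then a clause row is captured if and only if the encoded assignment satisfies the clause.*

By (6), only a subspace with index $i=(\gamma_\ell,\iota)\in T$ can capture the row. Let $\ell'\ne\ell$. Property 2 gives $\lambda(c_{\ell'})\in Z(\gamma_\ell)$, so by (7),
$$\Lambda_i(u)_{c_{\ell'}}=\sigma_{\lambda(c_{\ell'})}=w_{\ell'}.$$
Hence all known bands other than $c_\ell$ agree automatically.

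For band $c_\ell$, Property 1 gives $\lambda(c_\ell),\lambda(j_\ell)\notin Z(\gamma_\ell)$, and Property 2 gives $\lambda(j_{\ell'})\in Z(\gamma_\ell)$ for all $\ell'\ne\ell$. Therefore $\Lambda_i(u)_{c_\ell}=y(i,j_\ell,c_\ell)$. This equals $w_\ell$ exactly when $\iota=\pi_{B_\ell}(w_\ell)$.

So the row is captured exactly when $(\gamma_\ell,\pi_{B_\ell}(w_\ell))\in T$ for some $\ell$. By the definition of $T$, this says that some literal is true, which proves the claim.

*Correctness and running time.* By Claim 6, a solution of the instance encodes a satisfying assignment with the chosen profiles. Conversely, given such an assignment, choose bijections $\pi_B$ that represent it. For each block $B$, with cell $(\gamma,j,c)$, set $y((\gamma,\iota),j,c)=\pi_B^{-1}(\iota)$. These choices do not conflict, because different blocks have different cells. Set all other vectors $y(i,j,c)$ to zero, and let $\Lambda_i=0$ for $i>m_0s$. The resulting graphs capture every row.

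Thus $\Phi$ is satisfiable exactly when some branch yields a yes-instance. Each instance is built in time polynomial in $n$. By (5), an $O^*(p^{(1-\varepsilon)W})$ algorithm for the regime would decide $\Phi$ in time $O^*(p^{(1-\varepsilon+2\delta)W})$. By (2) and (4), this is $O^*(2^{(1-\varepsilon/2)n})$, contradicting Fact 1. □

We can now settle the dependence on the combined parameter of Ganian et al. (2020).

**Corollary 7.** *Let $\kappa=k+t+d$. Then* CSC[LinEq] *can be solved in time $O^*(p^{\kappa^3/27+O(\kappa^2\log\kappa)})$. Under SETH, there is no $\varepsilon>0$ for which* CSC[$\emptyset$] *can be solved in time $O^*(p^{(1/27-\varepsilon)\kappa^3})$.*

*Proof.* The upper bound follows from Theorem 2, since $ktd\le\kappa^3/27$ and $t^{td}\le\kappa^{\kappa^2}$. For the lower bound, apply Theorem 3 to the regime $k=t=d=z$, in which $ktd=\kappa^3/27$. □

## The Special Case of a Single Subspace

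Theorem 3 needs some lower bound on $t$, because for $t=1$ the exponential dependence on $d$ can be removed. In this section we determine the exponent for that case.

**A Faster Algorithm** Like Ganian et al. (2018), we guess dependencies among the covering rows and columns and arrive at quadratic equations. We do not solve these systems one by one. Instead, we compute the whole image of a quadratic map at once, at a cost that fits within the same bound as the guessing.

**Theorem 8.** $\mathrm{CSC_R}$[LinEq] *can be solved deterministically in time $O^*(p^{k^2/4})$.*

We use the known fact that the zeros of one polynomial of degree at most two over a fixed finite field can be counted in deterministic polynomial time (Woods 1998). It follows from the classification of quadratic forms (Lidl and Niederreiter 1997, Chapter 6). Passing from a system to its linear combinations, as in the next lemma, is also standard (see Williams 2018).

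**Lemma 9.** *Let $f:\mathbb F^n\to\mathbb F^\ell$ be given by polynomials of degree at most two. The image of $f$ can be computed deterministically in time $O^*(p^\ell)$.*

*Proof.* Let $\omega$ be a primitive complex $p$-th root of unity. For $\mu\in\mathbb F^\ell$, put
$$S(\mu)=\sum_{v\in\mathbb F^n}\omega^{\mu\cdot f(v)}=\sum_{b\in\mathbb F^\ell}|f^{-1}(b)|\,\omega^{\mu\cdot b}.$$
Each $S(\mu)\in\mathbb Z[\omega]$ is computed exactly in polynomial time, by counting the solutions of $\mu\cdot f(v)=\alpha$ for each $\alpha\in\mathbb F$. An inverse fast Fourier transform over $\mathbb F^\ell$ then gives all the numbers $|f^{-1}(b)|$. It uses $O(\ell p^{\ell+1})$ operations in $\mathbb Z[\omega]$ on numbers of polynomial length. □

*Proof of Theorem 8.* Regard the missing entries as unknowns. The completions in which all rows are admissible form an affine space $\mathcal A$. We reject if it is empty.

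Take a cover with $r$ rows and $c$ columns, where $r+c\le k$, and move these rows and columns to the front. The remaining submatrix is complete. Let $\nu$ be its rank. Invertible operations on the non-covering rows and columns, independent of the unknowns, bring the matrix to the form
$$
\begin{pmatrix}\mathbf X&\mathbf Y_1&\mathbf Y\\ \mathbf Z_1&\mathbf I_\nu&0\\ \mathbf Z&0&0\end{pmatrix}.
$$
All entries are affine functions of the unknowns. Eliminating with $\mathbf I_\nu$ shows that the rank is $\nu+\mathsf{rk}(\mathbf K)$, where
$$
\mathbf K=\begin{pmatrix}\mathbf H&\mathbf Y\\ \mathbf Z&0\end{pmatrix},\qquad \mathbf H=\mathbf X-\mathbf Y_1\mathbf Z_1 .
$$
The entries of the $r\times c$ matrix $\mathbf H$ have degree at most two. We use a form of a classical rank identity (Marsaglia and Styan 1974).

**Claim 10.** *Fix a completion. Let $\mathbf P$ be an $x\times r$ matrix of rank $x$ with $\mathbf{PY}=0$, and let $\mathbf Q$ be a $c\times y$ matrix of rank $y$ with $\mathbf{ZQ}=0$. Then*
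$$\mathsf{rk}(\mathbf K)\le(r-x)+(c-y)+\mathsf{rk}(\mathbf{PHQ}). \tag{8}$$
*Equality holds if the rows of $\mathbf P$ span the left kernel of $\mathbf Y$ and the columns of $\mathbf Q$ span the kernel of $\mathbf Z$.*

To see this, extend $\mathbf P$ and $\mathbf Q$ to invertible matrices, and apply them to the first $r$ rows and first $c$ columns of $\mathbf K$. The result is
$$
\begin{pmatrix}\mathbf{PHQ}&*&0\\ *&*&\mathbf Y'\\ 0&\mathbf Z'&0\end{pmatrix},
$$
with $r-x$ middle rows and $c-y$ middle columns. Deleting these leaves a matrix of rank $\mathsf{rk}(\mathbf{PHQ})$, which gives (8). In the stated equality case, $\mathbf Y'$ has full row rank and $\mathbf Z'$ has full column rank. They can then be used to clear the starred blocks, and the claim follows.

The algorithm enumerates all pairs of subspaces of $\mathbb F^r$ and $\mathbb F^c$, with one pair of basis matrices $(\mathbf P,\mathbf Q)$ for each. The conditions $\mathbf{PY}=0$ and $\mathbf{ZQ}=0$ define an affine subspace of $\mathcal A$. If it is nonempty, we parameterize it and use Lemma 9 to list all values of $\mathbf{PHQ}$ on it, in time $O^*(p^{xy})$. For each value we evaluate the right side of (8). By Claim 10, the smallest number found, plus $\nu$, is the minimum rank of a completion in $\mathcal A$.

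For fixed $x$ and $y$ there are fewer than $16p^{x(r-x)+y(c-y)}$ pairs. The exponent of $p$ in the time spent on them is
$$x(r-x)+y(c-y)+xy\ \le\ \big(x+(c-y)\big)\big(y+(r-x)\big)\ \le\ k^2/4 .$$
The first inequality adds the non-negative term $(c-y)(r-x)$. The second holds because the two factors sum to $r+c\le k$. Summing over $x$ and $y$ adds only a polynomial factor. □

**A Matching Lower Bound** If the matrix has $m$ rows, we can try each $d$-dimensional subspace of $\mathbb F^m$ and test, by solving a linear system, whether the columns can be completed into it. This takes time $O^*(p^{d(m-d)})$. We show that this exponent cannot be improved.

**Theorem 11.** *Assume SETH. For every $\varepsilon>0$ there is a $\theta$ such that, in every regime for $(d,m-d)$ with $d,m-d\ge\theta$, the problem $\mathrm{CSC_R}[\emptyset]$ on matrices with $m$ rows cannot be solved in time $O^*(p^{(1-\varepsilon)d(m-d)})$.*

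*Proof.* Let $\varepsilon\in(0,1)$, and choose $\Delta,\delta,a,\beta$ as in the proof of Theorem 3. Let $\Phi$ be a $\Delta$-sparse formula with $n$ variables, where $n$ is large.

*Changing the domain.* We use the usual grouping of variables (see Lokshtanov, Marx, and Saurabh 2018). Split the variables into $\lceil n/\beta\rceil$ groups of size $\beta$, padding the last group. Represent each group by $a$ variables over $\mathbb F$, through a fixed surjection $\mathbb F^a\to\{0,1\}^\beta$.

A *nogood* is a forbidden partial assignment. For each clause, consider all assignments to the $\mathbb F$-variables of the groups that it meets, and make a nogood of each one that falsifies the clause. This gives $n'=a\lceil n/\beta\rceil$ variables and $O(n)$ nogoods. The formula $\Phi$ is satisfiable exactly when some assignment avoids all nogoods. The graph $G$ that joins variables occurring in a common nogood has maximum degree at most $a(\beta\Delta+1)$. Let $L$ and $\theta_0$ be given by Lemma 4 for this degree bound and for $\delta$.

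*Branching.* Put
$$W=d(m-d),\qquad m_0=m-d-p^L,\qquad m_1=d-2^L .$$
Choose $\theta$ so that $d,m-d\ge\theta$ implies $m_0,m_1\ge\theta_0$ and $m_0m_1\ge W/(1+\delta)$. In the given regime, take the least $z$ with $W(z)\ge(1+\delta)n'$. Then $m_0m_1\ge n'$, and (4) holds as before.

Apply Lemma 4 to $G$ with $h=1$, and branch over the at most $p^{\delta W}$ assignments to $X$. In each branch, delete the nogoods that disagree with this assignment and remove the variables of $X$ from the others. Discard the branch if a nogood becomes empty. Every remaining variable has its own cell in $[m_0]\times[m_1]$.

*The data matrix.* Define an incomplete matrix $\mathbf A$ with row set $I$ and column set $J$, where
$$I=[m_0]\ \sqcup\ \{f:[L]\to\mathbb F\},\qquad J=[m_1]\ \sqcup\ \{S:S\subseteq[L]\}.$$
Thus $|I|=m-d$ and $|J|=d$. For $i\in[m_0]$, $j\in[m_1]$, a function $f$, and a set $S$, put
$$
\mathbf A[i,j]=\begin{cases}\bullet&\text{if }(i,j)\text{ holds a variable},\\0&\text{otherwise},\end{cases}
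\qquad
\mathbf A[i,S]=\begin{cases}1&\text{if }Z(i)=S,\\0&\text{otherwise},\end{cases}
$$
$$\mathbf A[f,j]=f(\lambda(j)),\qquad \mathbf A[f,S]=1 .$$
The completions of $\mathbf A$ correspond to the assignments to the remaining variables.

Consider a nogood $\chi$ that forbids the values $b_1,\dots,b_q$ on the variables in cells $(i_1,j_1),\dots,(i_q,j_q)$. By Lemma 4, the colors $\lambda(j_\ell)$ are distinct, and so are the sets $Z(i_\ell)$. Choose a function $f$ with $f(\lambda(j_\ell))=b_\ell$ for all $\ell$, and let
$$I_\chi=\{i_1,\dots,i_q,f\},\qquad J_\chi=\{j_1,\dots,j_q,Z(i_1),\dots,Z(i_q)\}.$$

**Claim 12.** *A completion $\mathbf A'$ of $\mathbf A$ avoids $\chi$ if and only if $e_f$ lies in the column space of $\mathbf A'[I_\chi,J_\chi]$.*

Let $x_\ell=\mathbf A'[i_\ell,j_\ell]$. For $\ell'\ne\ell$, Property 2 gives $\lambda(j_{\ell'})\in Z(i_\ell)$. By Property 1, the cell $(i_\ell,j_{\ell'})$ then holds no variable, so its entry is zero. Hence
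$$
\mathbf A'[I_\chi,J_\chi]=
\left(\begin{array}{ccc|ccc}
x_1&&&1&&\\
&\ddots&&&\ddots&\\
&&x_q&&&1\\ \hline
b_1&\cdots&b_q&1&\cdots&1
\end{array}\right).
$$
Column $j_\ell$ minus $x_\ell$ times column $Z(i_\ell)$ equals $(b_\ell-x_\ell)e_f$. So $e_f$ is in the column space if $x_\ell\ne b_\ell$ for some $\ell$. If $x_\ell=b_\ell$ for all $\ell$, then in every column the last entry is the sum of the other entries. This property is preserved by linear combinations, and $e_f$ does not have it. The claim follows.

*The instance.* The matrix $\mathbf M$ has the $m$ rows $I\sqcup J$, and the target rank is $d$. Its first $d$ columns are
$$\begin{pmatrix}\mathbf A\\ \mathbf I_d\end{pmatrix}.$$
It has one further column for each nogood $\chi$. The upper part of this column equals $e_f$ on $I_\chi$ and is missing on $I\setminus I_\chi$. The lower part is missing on $J_\chi$ and is zero on $J\setminus J_\chi$.

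In any completion, the first $d$ columns are independent and span $\{(\mathbf A'v,v):v\in\mathbb F^J\}$, where $\mathbf A'$ is the completed upper block. This space captures the column of $\chi$ exactly when some $v$ supported on $J_\chi$ satisfies $(\mathbf A'v)|_{I_\chi}=e_f$. By Claim 12, this happens exactly when $\mathbf A'$ avoids $\chi$. So $\mathbf M$ has a completion of rank at most $d$ if and only if some assignment avoids all nogoods of the branch.

Each instance is built in time polynomial in $n$. An $O^*(p^{(1-\varepsilon)W})$ algorithm would therefore decide $\Phi$ in time $O^*(p^{(1-\varepsilon+\delta)W})$. By (2) and (4), this contradicts Fact 1. □

A matrix with $m$ rows has covering number at most $m$. The regime $d=m-d=z$ therefore shows that the exponent in Theorem 8 is optimal.

**Corollary 13.** *Under SETH, there is no $\varepsilon>0$ for which $\mathrm{CSC_R}[\emptyset]$ can be solved in time $O^*(p^{(1/4-\varepsilon)k^2})$, even on matrices with $k$ rows.*

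The bound also transfers to a problem with no missing data, whose input has length $p^m$. Exhaustive search solves it in quasi-polynomial time $p^{m^2/4+O(m)}$.

**Corollary 14.** *Assume SETH, and let $\varepsilon>0$. No algorithm decides in time $O(p^{(1/4-\varepsilon)m^2})$ whether a set $S\subseteq\mathbb F^m$, given by its membership table with $m$ even, contains a linear subspace of dimension $m/2$.*

*Proof.* Let $\mathbf M$ be an incomplete matrix with $m$ rows. For each column $j$, let $O_j$ be its set of missing positions, and let $v_j$ be its completion by zeros. A subspace $U$ captures column $j$ exactly when $v_j\in U+\langle e_i:i\in O_j\rangle$. Equivalently, every $\varphi\in U^\perp$ that vanishes on $O_j$ satisfies $\varphi\cdot v_j=0$.

Let $S$ be the set of all $\varphi\in\mathbb F^m$ such that, for every $j$, either $\varphi$ does not vanish on $O_j$ or $\varphi\cdot v_j=0$. Then $U$ captures all columns exactly when $U^\perp\subseteq S$. Thus $\mathbf M$ has a completion of rank at most $m/2$ exactly when $S$ contains a subspace of dimension $m/2$. The table of $S$ is computed in time $O^*(p^m)$, so the statement follows from Theorem 11 in the regime $d=m-d=z$. □

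## Conclusion

Over every fixed prime field, and assuming SETH, we have determined the leading term of the exponent in the two tractability results of Ganian et al. (2020) for linear constraints. It is $k^2/4$ for low-rank completion and $(k+t+d)^3/27$ for completion to subspace clustering. In both cases the constraints do not affect the leading term. Neither does the freedom to cover missing entries by both rows and columns.

Our bounds do not settle every combination of the three parameters. The factor $t^{td}$ in Theorem 2 is of lower order only when $\log t=o(k)$, and Theorem 3 does not cover small values such as $t=2$. It would be interesting to find the exact exponents in those cases. The algorithm of Theorem 8 also uses exponential space, and we do not know whether its running time can be achieved in polynomial space.
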